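\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathrm{W}}
\def\M{\mathcal{M}}
\def\Rem{\mathcal{R}}
\def\Euc{\mathsf{E}}
\def\est{\textnormal{est}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bracket}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Entrywise Recovery of Wasserstein Distance Matrices\\ for Bounded Densities of Low Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

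\begin{abstract}
This paper determines how many entries of a squared Wasserstein distance matrix must be read in order to recover all of them to accuracy $\eps$. The data are $N$ probability densities on a cube of dimension at least two. We assume that they are bounded above and that the dataset has intrinsic (Assouad) dimension at most $k$ in the $\W_2$ metric, and we make no Euclidean, smoothness, or incoherence assumption. For small $\eps$, and when the constants in the two assumptions are fixed and large enough, the worst-case answer is $\Theta(\min\{N^2,\,N\log(1/\eps)+\eps^{-3k/2}\})$. It is attained by a deterministic algorithm that samples a hyperbolic cross of the matrix. Methods that read whole columns, as the Nystr\"om method does, need $\Theta(\min\{N^2,\,N\eps^{-3k/4}\})$ entries. On the same class, the worst-case root mean square error of the best rank $r$ approximation is $r^{-4/(3k)}$ up to logarithmic factors. The upper bounds come from a sharp Cauchy--Schwarz type inequality for $\W_2^2$, and they give stable multidimensional scaling (MDS) embeddings of non-Euclidean data whenever there is a spectral gap.
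\end{abstract}

\section{Introduction}

An image can be read as a probability measure, and the quadratic Wasserstein metric then compares two images by how far their mass has to move. Manifold learning in this metric \cite{wang,wassmap} starts from the matrix $D_{ij}=\W_2(\mu_i,\mu_j)^2$ of a dataset $\mu_1,\dots,\mu_N$. Every entry is the value of an optimal transport (OT) problem, so forming $D$ is usually the expensive step.

Rana, Tasissa, Cai, Gavriyelov, and Hamm \cite{rana} proposed computing a few entries of $D$ and completing the rest. They proved that Nystr\"om completion gives a stable MDS embedding when $D$ is incoherent and is exactly the squared distance matrix of points in $\R^d$. In their experiments, whole columns did better than the same number of random entries. They left three questions open: when $D$ has fast spectral decay, how general the advantage of columns is, and what can be gained by combining columns with individual entries.

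Existing theory does not settle these questions. Sublinear algorithms for distance matrices \cite{bakshi,indyk} compete with the best low-rank approximation, but do not say how good that approximation is. The guarantees for linearized OT in \cite{cloninger} depend on how close the data are to being Euclidean. Some hypothesis is unavoidable, since up to scaling the matrix of any finite metric is a limit of $\W_2^2$ matrices over $\R^3$ \cite{ann}. The standard hypothesis of manifold learning is that the data have low intrinsic dimension $k$. Under it, net hierarchies \cite{kl,hpm} recover a bounded distance matrix to accuracy $\eps$ from $\mathcal{O}(N\log(1/\eps)+\eps^{-2k})$ entries in any metric space. That bound uses only the triangle inequality.

This paper answers the three questions for datasets of intrinsic dimension $k$ whose densities are bounded above. For an image, read as a piecewise constant density, the bound says that the brightest pixel is at most a constant times the mean intensity. Sharp edges, empty backgrounds, and disconnected shapes are allowed. Table \ref{tab:main} contains the main result.

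\begin{table}[ht]
\centering
\begin{tabular}{l|l}
\toprule
Sampling & Entries necessary and sufficient\\
\midrule
Adaptively chosen entries & $\min\{N^2,\ N\log(1/\eps)+\eps^{-3k/2}\}$\\
Adaptively chosen whole columns & $\min\{N^2,\ N\eps^{-3k/4}\}$\\
Positions chosen in advance & $N^2$\\
\midrule
Adaptive entries, density bound removed & $\min\{N^2,\ N\log(1/\eps)+\eps^{-2k}\}$\\
\bottomrule
\end{tabular}
\caption{Worst-case cost, up to constant factors, of recovering every entry of $D$ to small accuracy $\eps$ under assumptions (A1) and (A2) below (Theorem \ref{thm:main}). The lower bounds concern algorithms that see only entries of $D$, and require the constant in the assumptions to be large enough.}
\label{tab:main}
\end{table}

For example, $\mathcal{O}(N\log N)$ distances give accuracy $N^{-2/(3k)}$, while every column method needs order $N^{3/2}$ distances for the same guarantee. The optimal pattern is a hybrid, with a few long columns and many short ones. We also show that the best rank $r$ approximation has error $\mathcal{O}(r^{-4/(3k)})$ per entry and that this exponent is sharp. For $k\ge2$, uniformly random columns attain this rate in the root mean square sense. For nondegenerate Lipschitz deformations of a template, the exponents $3k/2$ and $3k/4$ improve to $k$ (up to logarithms) and $k/2$.

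The structural fact behind the upper bounds is that, for bounded densities on a cube,
\begin{equation}\label{eq:intro}
\big|\W_2(\mu,\nu)^2-\W_2(\mu',\nu)^2-\W_2(\mu,\nu')^2+\W_2(\mu',\nu')^2\big|\le C\,\W_2(\mu,\mu')\,\W_2(\nu,\nu')^{1/3}.
\end{equation}
For Euclidean points the left side is $2|\bracket{x-x',y-y'}|$, so \eqref{eq:intro} plays the role of the Cauchy--Schwarz inequality for Gram matrices. Among geodesic spaces, the Euclidean form of the inequality characterizes nonpositive curvature \cite{berg} (see also \cite{schotz}), and it fails in Wasserstein space over the plane. We derive \eqref{eq:intro} with tools from the stability theory of OT maps \cite{loeper,cdm,ww}, and show that the exponent $1/3$ cannot be increased.

\section{Technical background}

\subsection{Optimal transport and MDS}

Let $Q=[0,1]^n$. For $p\in[2,\infty]$, the distance $\W_p(\mu,\nu)$ is the least $L^p$ norm of $|x-y|$ over couplings of $\mu$ and $\nu$. We use the same definition for finite measures of equal mass. If $\M(\mu,\nu)$ is the largest integral of $\bracket{x,y}$ over couplings, then
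\begin{equation}\label{eq:corr}
\W_2(\mu,\nu)^2=\int|x|^2\,d\mu+\int|y|^2\,d\nu-2\M(\mu,\nu).
\end{equation}
For probability measures on $Q$, Kantorovich duality \cite{villani} gives potentials $\phi,\psi:\R^n\to\R$ with
\[
\phi(x)=\max_{y\in Q}\big(\bracket{x,y}-\psi(y)\big),\quad \psi(y)=\max_{x\in Q}\big(\bracket{x,y}-\phi(x)\big),\quad \M(\mu,\nu)=\int\phi\,d\mu+\int\psi\,d\nu .
\]
Both are convex, with all subgradients in $Q$. If $\mu$ and $\nu$ have densities, the optimal coupling $(X,Y)$ satisfies $\phi(X)+\psi(Y)=\bracket{X,Y}$, $Y=\nabla\phi(X)$, and $X=\nabla\psi(Y)$ almost surely.

Put $B=-\frac12HDH$, where $H$ is the orthogonal projection onto vectors of mean zero. A classical MDS embedding of $D$ in $\R^d$ is a matrix $Y\in\R^{d\times N}$ that minimizes $\|B-Y^\top Y\|_F$.

\subsection{Data and measurements}

Fix integers $n\ge2$ and $k\ge1$, a number $\Lambda\geq1$, and $p\in[2,\infty]$. A list of probability measures $\mu_1,\dots,\mu_N$ on $Q$, possibly with repetitions, belongs to the class $\mathcal C_p(k,\Lambda)$ if the following hold.
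\begin{itemize}
\item[(A1)] Every $\mu_i$ has density at most $\Lambda$.
\item[(A2)] For $0<r\le R$, a $\W_2$ ball of radius $R$ about a data measure contains at most $\Lambda(R/r)^k$ data measures with pairwise $\W_2$ distances greater than $r$.
\item[(A3)] $\W_p(\mu_i,\mu_j)\le\Lambda\W_2(\mu_i,\mu_j)$ for all $i,j$.
\end{itemize}
The main case is $p=2$, where (A3) is automatic. The case $p=\infty$ covers deformations $\mu_\theta=(\Phi_\theta)_\#\mu$, $\theta\in[0,1]^k$, with bounded densities on $Q$, provided that $\|\Phi_\theta-\Phi_{\theta'}\|_\infty\le C|\theta-\theta'|$ and $\W_2(\mu_\theta,\mu_{\theta'})\ge C^{-1}|\theta-\theta'|$. Such families need not be Euclidean. We treat all $p$ together using
\[
\alpha=\frac{p}{p+1},\qquad \beta=2\alpha-1=\frac{p-1}{p+1}.
\]
Thus $(\alpha,\beta)=(\frac23,\frac13)$ for $p=2$, and $\alpha=\beta=1$ for $p=\infty$.

As with the algorithms of \cite{rana}, a measurement is one entry of $D$, and the completion procedure has no other access to the data. In particular, $\W_p$ is never computed for $p\neq2$.

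\medskip
\noindent\textbf{Notations} We write $d(i,j)=\W_2(\mu_i,\mu_j)$ and $[N]=\{1,\dots,N\}$. The submatrix with rows $I$ and columns $I'$ is $D(I,I')$, and $\|D\|_{\max}$ is the largest absolute value of an entry. The root mean square error of the best rank $r$ approximation is
\[
e_r(D)=\frac1N\Big(\sum_{j>r}\sigma_j(D)^2\Big)^{1/2}.
\]
Constants in $\lesssim$, $\asymp$, $\mathcal{O}$, and $\Theta$ depend only on $n,k,p,\Lambda$.

\subsection{Nets}

Let $r_a=\sqrt n\,2^{-a}$. A net hierarchy consists of sets $I_0\subset I_1\subset\dots\subset[N]$ and maps $\pi_a:[N]\to I_a$ such that distinct points of $I_a$ are more than $r_a$ apart and $d(i,\pi_ai)\le r_a$ for all $i$. By (A2), $|I_a|\le\Lambda2^{ka}$. The following construction is standard \cite{kl,hpm}.

\begin{lemma}\label{lem:nets}
Under (A2), the levels $0,\dots,J$ of a net hierarchy can be found from $\mathcal{O}(NJ)$ entries.
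\end{lemma}
\begin{proof}
Start with $I_0=\{1\}$. Call $u,v\in I_a$ neighbors if $d(u,v)\le4r_a$, and suppose that $I_a$, $\pi_a$, and the neighbors are known. Initialize $I_{a+1}=I_a$ and scan $i\in[N]$. Measure $d(i,v)$ for each current $v\in I_{a+1}$ such that $\pi_av$ is a neighbor of $\pi_ai$, and add $i$ if all these distances exceed $r_{a+1}$.

The tested points include every current $v$ within $2r_a=4r_{a+1}$ of $i$. They all lie within $6r_a$ of $i$, so there are at most $\Lambda12^k$ of them. A second scan, against the finished set $I_{a+1}$, gives $\pi_{a+1}$ and the new neighbors.
\end{proof}

\section{Algorithms}

We first prove \eqref{eq:intro}, and then use it to analyze two completion algorithms.

\subsection{A four-point inequality}

Set $A=n^2\Lambda$. At a point $x$ where a convex function $\phi$ is differentiable, let
\[
\Rem_\phi(x,u)=\phi(x+u)-\phi(x)-\bracket{\nabla\phi(x),u}\ge0.
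\]
The next lemma, including its truncation argument, is a variant of an estimate of Carlier, Delalande, and M\'erigot \cite{cdm}.

\begin{lemma}\label{lem:rem}
Let $\phi:\R^n\to\R$ be convex with subgradients in $Q$. Let $X$ have density at most $\Lambda$ on $Q$, and let $U$ be a random vector, which may depend on $X$. Then $\E\Rem_\phi(X,U)\le Ar^2$ if $|U|\le r$. In general, $\E\Rem_\phi(X,U)\le2A\|U\|_{L^p}^{2\alpha}$.
\end{lemma}
\begin{proof}
Put $R=\sqrt n\,r$. The ball $|u|\le r$ lies in the convex hull of the points $\pm Re_a$, where $e_1,\dots,e_n$ are the coordinate vectors. Since $\Rem_\phi(x,\cdot)$ is convex and nonnegative,
\[
\sup_{|u|\le r}\Rem_\phi(x,u)\le\sum_{a=1}^n\big[\phi(x+Re_a)-2\phi(x)+\phi(x-Re_a)\big].
\]
A convex function $f$ of one variable with slopes in $[0,1]$ satisfies
\[
\int_0^1\big[f(t+R)-2f(t)+f(t-R)\big]dt=\int_{-R}^R(R-|v|)\big(f'(1+v)-f'(v)\big)dv\le R^2 .
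\]
The supremum therefore has integral at most $nR^2=n^2r^2$ over $Q$. This proves the first claim and the case $p=\infty$.

For $p<\infty$, use $\Rem_\phi(x,u)\le\sqrt n|u|$ on the event $|U|>r$ to get
$\E\Rem_\phi(X,U)\le Ar^2+\sqrt n\,r^{1-p}\|U\|_{L^p}^p$, and take $r=\|U\|_{L^p}^\alpha$.
\end{proof}

\begin{theorem}\label{thm:four}
If $\mu,\mu',\nu,\nu'$ are probability measures on $Q$ with densities at most $\Lambda$, then for every $p\in[2,\infty]$,
\[
\big|\W_2(\mu,\nu)^2-\W_2(\mu',\nu)^2-\W_2(\mu,\nu')^2+\W_2(\mu',\nu')^2\big|\le10n^2\Lambda\,\W_p(\mu,\mu')\,\W_p(\nu,\nu')^{\beta}.
\]
\end{theorem}

The first step of the proof is a stability estimate for OT maps, for which we claim no novelty. Estimates of this type under upper density bounds go back to Loeper \cite{loeper}. The use of the Fenchel--Young gap appears in recent work of M\'erigot and others; see \cite{lm,ww}.

\begin{proof}
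Let $s=\W_p(\mu,\mu')$ and $t=\W_p(\nu,\nu')$. The left side is symmetric in the two pairs, and $ts^\beta\le st^\beta$ when $t\le s$. We may therefore assume $0<s\le t$. Let $(\phi,\psi)$ and $(\tilde\phi,\tilde\psi)$ be potentials for $(\mu,\nu)$ and $(\mu,\nu')$. Take $X\sim\mu$, $Y=\nabla\phi(X)$, and $\tilde Y=\nabla\tilde\phi(X)$.

\emph{Step 1.} By gluing couplings, choose $V$ with $Y+V\sim\nu'$ and $\|V\|_{L^p}=t$. Since $(X,\tilde Y)$ is optimal and $X=\nabla\psi(Y)$, Lemma \ref{lem:rem} gives
\[
\E\big[\phi(X)+\psi(\tilde Y)-\bracket{X,\tilde Y}\big]\le\E\big[\phi(X)+\psi(Y+V)-\bracket{X,Y+V}\big]=\E\Rem_\psi(Y,V)\le2At^{2\alpha}.
\]
Let $\xi$ be the vector of length $t^\alpha$ in the direction of $\tilde Y-Y$, with $\xi=0$ if $\tilde Y=Y$. From $\psi(\tilde Y)\ge\bracket{X+\xi,\tilde Y}-\phi(X+\xi)$ we get
\[
\phi(X)+\psi(\tilde Y)-\bracket{X,\tilde Y}\ge t^\alpha|\tilde Y-Y|-\Rem_\phi(X,\xi).
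\]
Taking expectations and using Lemma \ref{lem:rem} again yields $\E|\tilde Y-Y|\le3At^\alpha$. Let $q$ be the exponent conjugate to $p$. Since $|\tilde Y-Y|\le\sqrt n\le3A$ and $\alpha/q=\beta$, it follows that $\|\tilde Y-Y\|_{L^q}\le3At^\beta$.

\emph{Step 2.} Choose $U$ with $X+U\sim\mu'$ and $\|U\|_{L^p}=s$. The coupling $(X+U,Y)$ bounds $\M(\mu',\nu)$ from below, and the potentials $(\phi,\psi)$ bound it from above. Hence
\[
0\le\M(\mu',\nu)-\M(\mu,\nu)-\E\bracket{U,Y}\le\E\Rem_\phi(X,U)\le2As^{2\alpha}.
\]
The same holds with $\nu',\tilde Y,\tilde\phi$ in place of $\nu,Y,\phi$. Subtract the two statements. The second moments in \eqref{eq:corr} cancel, so the left side of the theorem is at most
\[
2\big|\E\bracket{U,\tilde Y-Y}\big|+4As^{2\alpha}\le6Ast^\beta+4As^{1+\beta}\le10Ast^\beta.\qedhere
\]
\end{proof}

For data in $\mathcal C_p(k,\Lambda)$, the theorem and (A3) give
\begin{equation}\label{eq:four}
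|D_{ij}-D_{i'j}-D_{ij'}+D_{i'j'}|\lesssim d(i,i')\,d(j,j')^\beta .
\end{equation}
Taking the geometric mean of \eqref{eq:four} and its transpose also gives the bound $(d(i,i')d(j,j'))^\alpha$.

\subsection{Completion from columns}

Algorithm \ref{alg:col} uses the same kind of measurements as the Nystr\"om method, but inverts no matrix. Its formula is a piecewise constant form of Gordon's blending interpolation \cite{gordon}. Farthest-first selection \cite{gonzalez} repeatedly adds the index farthest from those already chosen, and needs only the columns already computed.

\begin{algorithm}[ht]
\textbf{Input:} Access to entries of $D$, number of columns $c\le N$

Choose $c$ indices $I$, either farthest-first or independently and uniformly, and compute $D([N],I)$

Let $\pi i$ be a point of $I$ nearest to $i$

$(D_\est)_{ij}=D_{i,\pi j}+D_{\pi i,j}-D_{\pi i,\pi j}$

\textbf{Output:} $D_\est$
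\caption{$\W_2$\texttt{-Columns}}\label{alg:col}
\end{algorithm}

\begin{theorem}\label{thm:col}
Let the data belong to $\mathcal C_p(k,\Lambda)$. The output of Algorithm \ref{alg:col} has rank at most $2c$. With farthest-first selection, $\|D-D_\est\|_{\max}\lesssim c^{-2\alpha/k}$. With uniform selection and $k>2\alpha$, we have $\E\|D-D_\est\|_F\lesssim Nc^{-2\alpha/k}$. For every $k$ and $1\le r\le N$,
\[
e_r(D)\lesssim r^{-2\alpha/k},\qquad \sigma_r(D)\lesssim Nr^{-1/2-2\alpha/k}.
\]
\end{theorem}
\begin{proof}
The matrix $(D_{i,\pi j})$ has at most $c$ distinct columns, and $(D_{\pi i,j}-D_{\pi i,\pi j})$ has at most $c$ distinct rows. This gives the rank bound. With $h_i=d(i,\pi i)$, the error at $(i,j)$ is $\lesssim(h_ih_j)^\alpha$.

Under farthest-first selection, the chosen points are pairwise at least $\max_ih_i$ apart. Thus (A2) gives $\max_ih_i\lesssim c^{-1/k}$. This proves the entrywise bound, and hence the bound on $e_r$. The bound on $\sigma_r$ follows from $r\sigma_{2r}^2\le N^2e_r^2$.

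For uniform selection and $0<h\le\sqrt n$, partition the data into $\mathcal{O}(h^{-k})$ cells of diameter at most $h$. A cell holding a fraction $w$ of the data is missed with probability $(1-w)^c$, and $w(1-w)^c\le1/c$. The expected fraction of indices with $h_i>h$ is therefore $\mathcal{O}(h^{-k}/c)$. If $k>2\alpha$, then
\[
\frac1N\E\|D-D_\est\|_F\lesssim\frac1N\E\sum_ih_i^{2\alpha}\lesssim\int_0^\infty h^{2\alpha-1}\min\{1,h^{-k}/c\}\,dh\lesssim c^{-2\alpha/k}.\qedhere
\]
\end{proof}

\subsection{Completion from a hyperbolic cross}

The right side of \eqref{eq:four} is a product. It is therefore unnecessary to resolve both indices of an entry finely at once. This is the principle of sparse grids \cite{smolyak,bg}, which we apply to a net hierarchy. Define $N\times N$ matrices
\[
D^{a,b}_{ij}=D_{\pi_ai,\pi_bj},\qquad \Delta^{a,b}=D^{a,b}-D^{a-1,b}-D^{a,b-1}+D^{a-1,b-1},
\]
where $D^{a,b}=0$ if $a$ or $b$ is negative. Algorithm \ref{alg:cross} retains the levels in
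\[
S_L=\big\{(a,b)\in\mathbb Z_{\ge0}^2:\ \max\{a,b\}+\alpha\min\{a,b\}\le(1+\alpha)L\big\}.
\]
For $p<\infty$ the slope $\alpha$ lies strictly between $\beta$ and $1$. As with the energy-based sparse grids of \cite{bg}, this makes both the cost and the error geometric series.

\begin{algorithm}[ht]
\textbf{Input:} Access to entries of $D$, exponent $\alpha$, integer level $L\ge1$

Build a net hierarchy up to level $J=\lfloor(1+\alpha)L\rfloor$ by Lemma \ref{lem:nets}

Compute the blocks $D(I_a,I_b)$ for $(a,b)\in S_L$

$D_\est=\sum_{(a,b)\in S_L}\Delta^{a,b}$

\textbf{Output:} $D_\est$
\caption{$\W_2$\texttt{-Cross}}\label{alg:cross}
\end{algorithm}

\begin{theorem}\label{thm:cross}
Let the data belong to $\mathcal C_p(k,\Lambda)$ and let $0<\eps\le1/2$. For a level $L\asymp\log(1/\eps)$ depending only on $\eps,n,p,\Lambda$, Algorithm \ref{alg:cross} gives $\|D-D_\est\|_{\max}\le\eps$. The number of entries it reads is
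\[
\mathcal{O}\big(N\log(1/\eps)+\eps^{-k/\alpha}\big)\ \text{ if }p<\infty,\qquad
\mathcal{O}\big(N\log(1/\eps)+\eps^{-k}\log^{k+1}(1/\eps)\big)\ \text{ if }p=\infty.
\]
\end{theorem}
\begin{proof}
For the analysis, continue the hierarchy to all levels. Since $\mu_{\pi_ai}=\mu_i$ for large $a$, we have $D=\sum_{a,b\ge0}\Delta^{a,b}$, with finitely many nonzero terms. For $a\geq1$ we have $d(\pi_ai,\pi_{a-1}i)\le3r_a$, so
\[
\|\Delta^{a,b}\|_{\max}\lesssim2^{-a-\beta b}.
\]
This follows from \eqref{eq:four} if $b\ge1$, and from the triangle inequality and $d\le\sqrt n$ if $b=0$.

By symmetry it suffices to sum over $a\ge b$. Such a pair lies in $S_L$ exactly when $b=L-m$ with $0\le m\le L$ and $a\le L+\alpha m$. Using $1+\beta=2\alpha$ and $\alpha-\beta=1-\alpha$, we find
\[
\|D-D_\est\|_{\max}\lesssim\sum_{m=0}^L2^{-L-\alpha m-\beta(L-m)}+\sum_{b>L}2^{-(1+\beta)b}\lesssim2^{-2\alpha L}\sum_{m=0}^L2^{-(1-\alpha)m}.
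\]
The nets cost $\mathcal{O}(NL)$ entries, and the blocks cost
\[
\sum_{(a,b)\in S_L}|I_a||I_b|\lesssim\sum_{m=0}^L2^{k(L+\alpha m)}2^{k(L-m)}=2^{2kL}\sum_{m=0}^L2^{-k(1-\alpha)m}.
\]
For $p<\infty$ both sums over $m$ are bounded, and we take $2^{2\alpha L}\asymp1/\eps$. For $p=\infty$ both equal $L+1$, and we take $4^L\asymp\eps^{-1}\log(1/\eps)$.
\end{proof}

For fixed $b$, the sum over $a$ in Algorithm \ref{alg:cross} telescopes. Each entry of $D_\est$ is thus a signed sum of at most $2J+1$ measurements. Given a correct net hierarchy, errors in the computed blocks are amplified by at most $\mathcal{O}(\log(1/\eps))$, independently of $N$.

\subsection{Stability of embeddings}

Both algorithms return symmetric matrices. A standard perturbation argument transfers their guarantees to MDS, without the Euclidean and incoherence assumptions of \cite{rana}.

\begin{corollary}\label{cor:mds}
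Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $B/N$. Let $d<N$, and suppose that $g=\lambda_d-\max\{\lambda_{d+1},0\}>0$. If $D_\est$ is symmetric and $\|D-D_\est\|_F\le N\eps$, then the MDS embeddings $Y$ of $D$ and $Z$ of $D_\est$ satisfy
\[
\min_{V\in O(d)}\frac{1}{\sqrt N}\|Z-VY\|_F\le\frac{2\sqrt{\lambda_d}}{g}\,\eps .
\]
\end{corollary}
\begin{proof}
Let $G=Y^\top Y/N$, $G'=Z^\top Z/N$, and $F=H(D-D_\est)H/(2N)$, so that $\|F\|_F\le\eps/2$. Let $P$ be the orthogonal projection onto $\ker G$. Since $G$ is a best rank $d$ approximation of $G+\lambda_dP$, we have $2\lambda_d\tr(PG')\le\|G'-G\|_F^2$. Optimality of $Z$ gives
\[
\|G'-G\|_F^2\le2\bracket{B/N-G+F,\,G'-G}\le2(\lambda_d-g)\tr(PG')+\eps\|G'-G\|_F .
\]
Hence $\|G'-G\|_F\le\lambda_d\eps/g$. The claim follows from \cite[Lemma 5.4]{tu}, which states that
$\min_V\|Z-VY\|_F^2\le\|Z^\top Z-Y^\top Y\|_F^2/\big(2(\sqrt2-1)\sigma_d(Y)^2\big)$.
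\end{proof}

Neighbor methods such as Isomap also need short distances to be accurate. For deformation families, applying the column formula at every scale gives relative error.

\begin{corollary}
Let the data belong to $\mathcal C_\infty(k,\Lambda)$, let $\delta$ be their least nonzero $\W_2$ distance, and let $0<\eps\le1/2$. Then $\mathcal{O}(N\eps^{-k/2}\log(2\sqrt n/\delta))$ entries suffice to find $D_\est$ with $|(D_\est)_{ij}-D_{ij}|\le\eps D_{ij}$ for all $i,j$.
\end{corollary}
\begin{proof}
Build nets up to the first level $J$ with $d(i,\pi_Ji)=0$ for all $i$, so that $J\lesssim\log(2\sqrt n/\delta)$. Fix $R\ge4$. For each $i$ and $a\leq J$, we measure $d(i,v)$ for all $v\in I_a$ within $Rr_a$ of $i$. To find these points at level $a+1$, test the $v\in I_{a+1}$ with $d(i,\pi_av)\le Rr_a$. They include all the required points, and by (A2) there are $\mathcal{O}(R^k)$ of them.

Given $i,j$, take the largest $a\le J$ with $d(i,\pi_aj)\le(R-2)r_a$. The three terms of $D_{i,\pi_aj}+D_{\pi_ai,j}-D_{\pi_ai,\pi_aj}$ have been measured, and we output this value. It is exact if $a=J$. Otherwise $d(i,j)\ge(R-3)r_{a+1}$, and \eqref{eq:four} bounds the error by $\mathcal{O}(r_a^2)=\mathcal{O}(D_{ij}/R^2)$. Take $R\asymp\eps^{-1/2}$.
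\end{proof}

\section{Lower bounds}

A lower bound has to be realized by actual densities, and it has to withstand exact measurements, since an arbitrarily small change in an entry could reveal the input. We construct $K^2$ datasets, each of whose matrices differs from one common matrix in exactly one symmetric pair of entries. We work in the plane. For $n>2$, multiply all measures by Lebesgue measure on $[0,1]^{n-2}$, which changes neither the distances nor the density bounds. The constants in these constructions depend only on $k$.

\subsection{Building blocks}

\begin{lemma}\label{lem:add}
Let $\Omega_1,\dots,\Omega_m$ be compact sets with diameters at most $\delta$ and mutual distances at least $\delta>0$. If $\mu_u,\nu_u$ are measures of equal mass on $\Omega_u$, then $\W_2(\sum_u\mu_u,\sum_u\nu_u)^2=\sum_u\W_2(\mu_u,\nu_u)^2$.
\end{lemma}
\begin{proof}
On each $\Omega_u$, take a continuous optimal dual pair with $f(x)+g(y)\le|x-y|^2$, normalized by $\max g=0$. Then $f\le\delta^2$, so the dual constraint also holds between different sets. This gives the lower bound. The sum of the optimal couplings gives the upper bound.
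\end{proof}

\noindent\textbf{Direct sums.} Given four probability measures on $[-10,10]^2$, scale them into the squares $[\frac u4,\frac u4+\frac18]^2$, $u=0,1,2,3$, with mass $\frac14$ each. Denote the result by $\chi_1\oplus\dots\oplus\chi_4$. Omitted summands are taken to be uniform on $[0,1]^2$. By Lemma \ref{lem:add}, there is an absolute constant $\gamma>0$ with
\[
\W_2\Big(\bigoplus_u\chi_u,\bigoplus_u\tau_u\Big)^2=\gamma\sum_u\W_2(\chi_u,\tau_u)^2.
\]
The $\W_p$ distance is at most $\sum_u\W_p(\chi_u,\tau_u)$, and densities grow by an absolute factor.

\medskip
\noindent\textbf{Euclidean pieces.} For $z\in\R^b$ with $|z|\le\frac14b^{-3/2}$, let $\Euc(z)$ have density $2$ on the strips
\[
\Big(\Big[\frac{g-3/4}{b},\frac{g-1/4}{b}\Big]+\sqrt b\,z_g\Big)\times[0,1],\qquad g=1,\dots,b.
\]
The strips keep their order, so translating them is an optimal transport for $\W_2$. Thus
\[
\W_2(\Euc(z),\Euc(z'))=|z-z'|,\qquad \W_p(\Euc(z),\Euc(z'))\le b^{1/2-1/p}\|z-z'\|_{\ell^p}.
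\]

\noindent\textbf{Labels.} For each $K$, use two grids to choose points $\theta_1,\dots,\theta_K$ and $\theta_1',\dots,\theta_K'$ in $\R^k$, all of norm at most $\frac14k^{-3/2}$. We require distances $\gtrsim K^{-1/k}$ within each list and $\gtrsim1$ between the lists.

\begin{lemma}\label{lem:label}
Let $\mu_i=\Euc(\theta_i)\oplus\cdots$ and $\nu_j=\Euc(\theta_j')\oplus\cdots$ for $i,j\in[K]$. Suppose that, within each of the two families, the other summands vary by $\mathcal{O}(K^{-1/k})$ in $\W_p$. Then every list of these measures satisfies (A2) and (A3) with a constant depending only on $k$. If the summands have densities $\mathcal{O}(1)$, then (A1) holds as well.
\end{lemma}
\begin{proof}
The first summand shows that $\W_2$ is at least a constant times the distance between labels. The $\W_p$ distance is at most a constant times that distance: this follows from the hypothesis within a family, and from boundedness between the families. Since $\W_2\le\W_p$, both are comparable to the distance between labels. This gives (A3), and (A2) follows by volume comparison in $\R^k$. The last claim is immediate.
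\end{proof}

\noindent\textbf{Squeezing.} Let $\chi,\tau$ be probability measures on $[-3,3]^2$, let $0<\ell,w\le1$, and let $\upsilon$ be uniform on $[9,10]^2$. Define
\[
\chi^{\mathrm h}=w\diag(\ell,1)_\#\chi+(1-w)\upsilon,\qquad \tau^{\mathrm v}=w\diag(1,\ell)_\#\tau+(1-w)\upsilon .
\]
Together, the two linear maps multiply $\bracket{x,y}$ by $\ell$. Lemma \ref{lem:add} and \eqref{eq:corr} therefore give
\begin{equation}\label{eq:squeeze}
\W_2(\chi^{\mathrm h},\tau^{\mathrm v})^2=w\int(\ell^2x_1^2+x_2^2)\,d\chi+w\int(y_1^2+\ell^2y_2^2)\,d\tau-2w\ell\,\M(\chi,\tau).
\end{equation}
Squeezing multiplies densities by $w/\ell$. Moving the mass of $\chi$ horizontally by at most $m$ changes $\chi^{\mathrm h}$ by at most $mw^{1/p}\ell$ in $\W_p$, and the same holds for vertical moves of $\tau$. With $w=\ell$, perturbations of size $\ell^{1/\alpha}$ can thus interact with strength $\ell^2$.

\medskip
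\noindent\textbf{A switch.} Let $u_\eta$ be uniform on $[-\eta,\eta]^2$. For $\eta=10^{-3}$ and $|s|,|t|\le2$, put
\[
\chi_s=\tfrac12(\delta_0+\delta_{(s,1)})*u_\eta,\qquad \tau_t=\tfrac12(\delta_0+\delta_{(1,t)})*u_\eta .
\]
Thin rectangles near a tie between two matchings were used by Letrouit \cite{letrouit} to produce unstable OT maps. Here we need the exact value of the cost.

\begin{lemma}\label{lem:switch}
Let $\ell\le1/10$ and $\lambda=\ell\sqrt{w/2}$. Then $\W_2(\chi_s^{\mathrm h},\chi_{s'}^{\mathrm h})=\lambda|s-s'|$ and $\W_2(\tau_t^{\mathrm v},\tau_{t'}^{\mathrm v})=\lambda|t-t'|$. If $|s+t|\ge1/5$, then
\[
\W_2(\chi_s^{\mathrm h},\tau_t^{\mathrm v})^2=C_{\ell,w}+\lambda^2(s^2+t^2)-w\ell\max\{s+t,0\},
\]
where $C_{\ell,w}$ does not depend on $s$ or $t$.
\end{lemma}
\begin{proof}
Only one rectangle of $\chi_s^{\mathrm h}$ depends on $s$. It has mass $w/2$ and is translated by $\ell s$. It stays in a set of diameter less than $1/2$, at distance more than $1/2$ from the other rectangle. The first formula follows by applying Lemma \ref{lem:add} twice, first to remove $\upsilon$. The second is symmetric.

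Label the centers $x_0,x_1$ of $\chi_s$ and $y_0,y_1$ of $\tau_t$ so that $x_a\mapsto y_a$ is the better matching. Its total inner product is $\max\{s+t,0\}$, which exceeds that of the other matching by $|s+t|$. Hence there are numbers $f_a,g_b$ such that $\kappa_{ab}=f_a+g_b-\bracket{x_a,y_b}$ equals $0$ for $a=b$ and $|s+t|/2$ for $a\ne b$. For $\xi,\zeta\in[-\eta,\eta]^2$, set
\[
\phi(x_a+\xi)=f_a+\bracket{y_a,\xi}+\tfrac12|\xi|^2,\qquad\psi(y_b+\zeta)=g_b+\bracket{x_b,\zeta}+\tfrac12|\zeta|^2 .
\]
Then $\phi(x_a+\xi)+\psi(y_b+\zeta)-\bracket{x_a+\xi,y_b+\zeta}$ equals
\[
\kappa_{ab}+\bracket{y_a-y_b,\xi}+\bracket{x_b-x_a,\zeta}+\tfrac12|\xi-\zeta|^2 .
\]
For $a\ne b$ this is at least $\frac1{10}-2\sqrt{10}\,\eta>0$. For $a=b$ it is nonnegative and vanishes when $\xi=\zeta$. So translating the squares is optimal, and $\M(\chi_s,\tau_t)=\frac12\max\{s+t,0\}+\frac23\eta^2$. Substitute this into \eqref{eq:squeeze}.
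\end{proof}

\begin{remark}
Take $w=\ell$ and $0<s\le1/2$. For the pairs $(\chi_0^{\mathrm h},\chi_s^{\mathrm h})$ and $(\tau_{-1}^{\mathrm v},\tau_1^{\mathrm v})$, the left side of Theorem \ref{thm:four} equals $s\ell^2$. The two $\W_p$ distances are at most $s\ell^{1/\alpha}$ and $2\ell^{1/\alpha}$, and $(1+\beta)/\alpha=2$. After rescaling into $Q$, this attains the theorem up to a constant factor for all such $s$ and $\ell$. Letting $\ell\to0$ shows that $\beta$ cannot be increased.
\end{remark}

\subsection{Fixed sample budget}

An algorithm with budget $M$ reads at most $M$ entries and may be randomized. It \emph{recovers} a class to accuracy $\eps$ if, for each dataset of size $N$ in the class, $\|D-D_\est\|_{\max}\le\eps$ with probability at least $2/3$. Its running time and the form of its output are unrestricted.

\begin{theorem}\label{thm:main}
For every integer $k\geq1$ there are $\Lambda_0,\eps_0>0$ such that the following holds for $n\ge2$, $2\le p<\infty$, $\Lambda\ge\Lambda_0$, $0<\eps\le\eps_0$, and $N\ge6$. The least budget that recovers $\mathcal C_p(k,\Lambda)$ to accuracy $\eps$ is
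\begin{itemize}
\item[(a)] $\Theta(\min\{N^2,\,N\log(1/\eps)+\eps^{-k/\alpha}\})$ if entries are chosen adaptively;
\item[(b)] $\Theta(\min\{N^2,\,N\eps^{-k/(2\alpha)}\})$ if whole columns are chosen adaptively;
\item[(c)] $\Theta(N^2)$ if all positions are chosen before any entry is seen.
\end{itemize}
The same holds for $p=\infty$, except that $\eps^{-k}$ is multiplied by $\log^{k+1}(1/\eps)$ in the upper bound in (a). If only (A2) is assumed, the answer in (a) is $\Theta(\min\{N^2,\,N\log(1/\eps)+\eps^{-2k}\})$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:cross} and \ref{thm:col}, or from reading all of $D$. Under (A2) alone, use Lemma \ref{lem:nets} and output $D^{J,J}$ with $r_J\asymp\eps$. We prove the lower bounds in three steps.

\medskip
\emph{Step 1: hiding one entry.} Let $K\ge3$. Choose unit vectors $v_1,\dots,v_K\in\R^b$ with $b\lesssim\log K$ and $\bracket{v_i,v_{i'}}\le1/4$ for $i\ne i'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Put
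\[
w=\ell=c_kK^{-\alpha/k},\qquad\lambda=\ell\sqrt{w/2},
\]
where $c_k\in(0,1]$ is small enough that $\ell\le\frac1{10}b^{-3/2}$ for all $K$ and all $\alpha\ge2/3$.

Fix a secret pair $(i^*,j^*)\in[K]^2$. Complete the unit vector $(\frac45v_{i^*},-\frac35)$ to an orthonormal basis of $\R^{b+1}$, and let $(s_i,z_i)\in\R\times\R^b$ be the coordinates of $(v_i,1)$ in that basis. Then
\[
s_{i^*}=\tfrac15,\qquad s_i\le-\tfrac25\ \ (i\ne i^*),\qquad s_i^2+|z_i|^2=2.
\]
Define $(t_j,z_j')$ in the same way from $j^*$. Thus $s_i+t_j=2/5$ at the secret pair, and $s_i+t_j\le-1/5$ at every other pair. The data are
\[
\mu_i=\Euc(\theta_i)\oplus\chi_{s_i}^{\mathrm h}\oplus\Euc(\lambda z_i)\oplus\Euc(0),\qquad
\nu_j=\Euc(\theta_j')\oplus\tau_{t_j}^{\mathrm v}\oplus\Euc(0)\oplus\Euc(\lambda z_j'),
\]
where $0\in\R^b$. They are well defined because $\sqrt2\lambda\le\ell\le\frac14b^{-3/2}$.

Since $w=\ell$, the densities are bounded by an absolute constant. Since $b\ell\le1$, the last three summands vary within a family by
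\[
\mathcal{O}\big(\ell^{1+1/p}+b^{1/2-1/p}\ell^{3/2}\big)=\mathcal{O}(\ell^{1/\alpha})=\mathcal{O}(K^{-1/k})
\]
in $\W_p$. By Lemma \ref{lem:label}, the data belong to $\mathcal C_p(k,\Lambda_0)$ for a suitable $\Lambda_0$. Lemma \ref{lem:switch} gives
\begin{align*}
\gamma^{-1}\W_2(\mu_i,\mu_{i'})^2&=|\theta_i-\theta_{i'}|^2+\lambda^2|v_i-v_{i'}|^2,\\
\gamma^{-1}\W_2(\nu_j,\nu_{j'})^2&=|\theta_j'-\theta_{j'}'|^2+\lambda^2|v_j-v_{j'}|^2,\\
\gamma^{-1}\W_2(\mu_i,\nu_j)^2&=|\theta_i-\theta_j'|^2+C_{\ell,w}+4\lambda^2-\tfrac25w\ell\,\mathbf 1_{\{(i,j)=(i^*,j^*)\}} .
\end{align*}
Only the last term depends on the secret. Deleting it gives a reference matrix $D^0$. The true matrix differs from $D^0$ only at the secret pair, and there by $\delta_K=\frac25\gamma w\ell\asymp K^{-2\alpha/k}$.

\medskip
\emph{Step 2: finding the entry.} Let $K$ be the largest integer with $K\le N/2$ and $\delta_K>2\eps$. If $\eps_0$ is small, then $K\ge3$ and $K\asymp\min\{N,\eps^{-k/(2\alpha)}\}$. Pad the dataset to size $N$ with copies of $\mu_1$, and draw the secret uniformly. No output is $\eps$-accurate for two different secrets.

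Fix the random choices of the algorithm and run it on $D^0$. Suppose that it inspects $m$ of the $K^2$ pairs $(\mu_i,\nu_j)$. If the secret is any other pair, the algorithm sees the same answers and produces the same output. It therefore succeeds for at most $m+1$ secrets. Averaging shows that $m\ge\frac23K^2-1$ for some of its random choices. Hence
\begin{equation}\label{eq:spike}
M\gtrsim K^2\asymp\min\{N^2,\eps^{-k/\alpha}\}.
\end{equation}

One column inspects at most $K$ of the pairs. So a column method needs $\gtrsim K$ columns, and thus $\gtrsim NK$ entries. This proves (b).

For (c), take $K=3$, draw the secret from $\{2,3\}^2$, pad with copies of $\mu_1$, and order the data at random. The probability that any of the four candidate pairs is sampled is at most $4M/\binom N2$. If none is, the success probability is at most $1/4$, even when the ordering is revealed afterwards. So $M\gtrsim N^2$.

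If only (A2) is assumed, repeat Step 1 with $p=2$, $w=1$, and $\ell=c_kK^{-1/k}$. The summands vary by $\mathcal{O}(\ell)$, so Lemma \ref{lem:label} still gives (A2). Now $\delta_K\asymp K^{-1/k}$, and \eqref{eq:spike} becomes $M\gtrsim\min\{N^2,\eps^{-2k}\}$.

\medskip
\emph{Step 3: the term $N\log(1/\eps)$.} If $N\le\eps^{-1/2}$, Step 2 already gives $M\gtrsim N^2$. Assume that $N>\eps^{-1/2}$, and let $K=2^J$ be the largest power of two with $K^{-5}/64>2\eps$. For small $\eps_0$ we have $8\le4K\le N$ and $J\asymp\log(1/\eps)$.

Take a Hadamard orthonormal basis of $\R^{2K}$, whose vectors have entries $\pm(2K)^{-1/2}$. Assign distinct basis vectors $f_u$ to the binary words $u$ of lengths $1,\dots,J$. For $x\in\{0,1\}^J$, put
\[
z(x)=\rho\sum_{a=1}^J2^{-a}f_{x_1\dots x_a},\qquad\rho=\tfrac14(2K)^{-3/2}.
\]
If $x$ and $x'$ first differ in position $a$, then
\[
\W_2\big(\Euc(z(x)),\Euc(z(x'))\big)^2=2\rho^2\sum_{a'=a}^J4^{-a'}\ge\frac{K^{-5}}{64},\qquad \W_\infty\big(\Euc(z(x)),\Euc(z(x'))\big)\le4\rho2^{-a}.
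\]
Both distances are comparable to $\rho2^{-a}$, so (A3) holds. Counting binary prefixes gives (A2) with exponent $1$, and hence with exponent $k$. The densities are at most $2$.

Let $\mu_i=\Euc(z(x^i))$ for independent uniform words $x^1,\dots,x^N$, and fix the random choices of the algorithm. A measurement of $D_{ij}$ is equivalent to testing $x^i_a+x^j_a\bmod2$ for $a=1,2,\dots,J$, stopping at the first $1$. Given all earlier tests, the input is uniform on an affine subspace of $\mathbb F_2^{NJ}$. Each new test is either already determined, or is a fair coin that lowers the dimension by one. A measurement uses at most two fair coins on average. If $M\le NJ/16$, Markov's inequality shows that the final dimension is at least $NJ/2$ with probability at least $3/4$.

An $\eps$-accurate output determines which of the words coincide. At most $K!\le2^{KJ}\le2^{NJ/4}$ inputs share a given pattern of coincidences. The success probability is therefore at most $\frac14+2^{-NJ/4}\le\frac12$. This proves $M\gtrsim N\log(1/\eps)$. Together with Step 2, it gives (a) and the final assertion.
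\end{proof}

\subsection{Spectral decay}

We finally show that the decay in Theorem \ref{thm:col} is sharp, even in the Frobenius norm. A single switch cannot produce high rank, so we replace it by a transport problem that counts the common elements of two sets.

\begin{theorem}\label{thm:rank}
For every integer $k\geq1$ there are $\Lambda_0,C>0$ with the following property. For $n\ge2$, $p\in[2,\infty]$, $r\ge2$, and $N\ge Cr\log r$, some dataset of size $N$ in $\mathcal C_p(k,\Lambda_0)$ satisfies
\[
e_r(D)\gtrsim r^{-2\alpha/k}(\log r)^{-14}.
\]
\end{theorem}
\begin{proof}
Let $r'=r+k+2$, and let $b$ be the least positive integer with $K=2^b\ge2(br'+1)$. Then $b\asymp\log r$ and $K\asymp r\log r$. For $0\le m\le b$, define $F_m(u,v)=\min\{m,\bracket{u,v}\}$ on $u,v\in\{0,1\}^b$. We have $F_0=0$ and
\[
(-1)^{\bracket{u,v}}=1+2\sum_{m=1}^b(-1)^m\big(F_m(u,v)-F_{m-1}(u,v)\big).
\]
The left side is a Hadamard matrix, so its Frobenius distance from matrices of rank at most $K/2$ is $K/\sqrt2$. Each $F_m$ has a coefficient of size at most $4$ on the right. Since $br'+1\le K/2$, some $F_m$ with $1\le m\le b$ has distance at least $K/(6b)$ from all matrices of rank at most $r'$. Fix this $m$.

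Put $G=2b$, $\kappa=1/(8G^2)$, and $a_g=1+g/G$ for $g\in[G]$. Extend $u$ and $v$ to $s=(u,1,\dots,1)$ and $t=(v,0,\dots,0)$ in $\{0,1\}^G$, and set
\[
x_g=\big((1+\kappa s_g)a_g,\ 1/a_g\big),\qquad y_g=-\big(1/a_g,\ (1+\kappa t_g)a_g\big).
\]
Let $\chi^u$ be uniform on the points $x_g$ together with $m$ copies of the origin. Define $\tau^v$ likewise from the $y_g$. For $g\ne h$,
\[
-\bracket{x_g,y_h}\ge\frac{a_g}{a_h}+\frac{a_h}{a_g}\ge2+2\kappa\ge2+\kappa(s_g+t_g)=-\bracket{x_g,y_g}.
\]

Some optimal coupling is a permutation of the $G+m$ atoms. It matches at least $G-m$ of the $x_g$ to nonzero atoms, and each of these contributes at most $\bracket{x_g,y_g}<0$. It is therefore optimal to match $x_g$ and $y_g$ to the origin for the $m$ largest values of $s_g+t_g$, and to each other for all remaining $g$. At least $b\ge m$ of these values are positive, and exactly $\bracket{u,v}$ of them equal $2$. So the $m$ largest sum to $m+F_m(u,v)$, and
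\[
\M(\chi^u,\tau^v)=f_1(u)+f_2(v)+\frac{\kappa}{G+m}F_m(u,v)
\]
for some functions $f_1,f_2$. Here $\kappa/(G+m)\ge1/(96b^3)$.

Convolve both measures with the uniform measure on $[-\eta,\eta]^2$, where $\eta=10^{-5}b^{-4}$. They stay in $[-3,3]^2$, their densities are at most $1/(4\eta^2)$, and $\M$ changes by at most $12\eta$. Squeeze the convolved measures with $\ell=K^{-\alpha/k}$ and $w=\ell\eta^2$, and put
\[
\mu_u=\Euc(\theta_u)\oplus(\chi^u)^{\mathrm h},\qquad\nu_v=\Euc(\theta_v')\oplus(\tau^v)^{\mathrm v}.
\]
The squeezed densities are at most $1$. Changing $u$ moves $\chi^u$ horizontally by at most $1$, and changing $v$ moves $\tau^v$ vertically by at most $1$. As $w^{1/p}\ell\le K^{-1/k}$, Lemma \ref{lem:label} applies.

By \eqref{eq:squeeze}, the block $\big(\W_2(\mu_u,\nu_v)^2\big)_{u,v}$ is a matrix of rank at most $k+2$ minus
\[
2\gamma w\ell\Big(\frac{\kappa}{G+m}F_m+P\Big),\qquad\text{where }\|P\|_{\max}\le12\eta .
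\]
Its Frobenius distance from matrices of rank at most $r$ is thus at least
\[
2\gamma w\ell K\Big(\frac1{576b^4}-12\eta\Big)\gtrsim K\ell^2b^{-12}\gtrsim Kr^{-2\alpha/k}(\log r)^{-14}.
\]
This proves the theorem for $N=2K$. For larger $N$, repeat every measure $\lfloor N/(2K)\rfloor$ times, which multiplies the singular values of the block by that number, and fill the remaining positions with further copies.
\end{proof}

The obstruction lies in an off-diagonal block. It therefore also applies to a low-rank completion whose diagonal is afterwards reset to zero, as in \cite{rana}.

\section{Conclusion}

For bounded densities of intrinsic dimension $k$, we found the worst-case number of entries needed for entrywise recovery of a $\W_2^2$ matrix up to constant factors, and its worst-case rank $r$ error up to logarithmic factors. In this setting, adaptively chosen columns do better than any pattern fixed in advance, and a multiscale mixture of long and short columns does better still.

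The results have limits. Our constants grow exponentially with $k$, and we have not tested the algorithms on data. The measurement lower bounds are for the entrywise norm, and they do not apply to methods that also use the transport plans or the images themselves. Two questions remain open: the optimal number of entries for Frobenius error, and whether the extra logarithms for $p=\infty$ are necessary.

\end{document}
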